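# Tight Limits on Removing the Trace from Matrix Chernoff Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much is lost when the trace is removed from the matrix Chernoff lemma behind Cohen's analysis of sparse subspace embeddings [Coh16]. If symmetric $d\times d$ random matrices satisfy $\mathrm E[\exp(A_i)\mid A_1,\dots,A_{i-1}]\preceq I$, that lemma bounds the trace of $\mathrm E\exp(\sum_iA_i)$ by $d$. For diagonal summands, the spectral norm of this expectation is at most 1. We show that in general its supremum is $(1+o(1))\,d/(e\ln d)$, even for two independent summands.

We also give conditions under which the trace can be removed at no cost. For independent, mean-zero summands that are bounded above, Bennett's bound on the exponential moment holds in spectral norm, with the scalar constants and no dimension factor. It fails for martingales with bounded increments, and no dimension-free exponential bound holds for independent subgaussian matrices. Finally, we prove a trace-free guarantee for sparse embedding matrices, with column sparsity independent of $d$.

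## 1 Introduction

Matrix Chernoff bounds differ from their scalar counterparts by a factor of the dimension $d$ in the failure probability. For oblivious subspace embeddings, this factor becomes the $\log(d/\delta)$ in Cohen's theorem [Coh16]. For any $B>2$, that theorem embeds a $d$-dimensional subspace with error $\epsilon$ and failure probability $\delta$, using $O(Bd\log(d/\delta)/\epsilon^2)$ rows and $O(\log_B(d/\delta)/\epsilon)$ nonzeros per column.

The factor enters through one lemma, in the tradition of [AW02, Tro12]. Cohen points out a mismatch in it: the hypothesis controls the *norm* of each exponential moment, while the conclusion controls only a *trace*. We ask how far the conclusion can be strengthened.

To see what is at stake, let $\mathbf 1[S\ge t]$ be the projection onto the eigenvectors of $S$ with eigenvalue at least $t$. A norm bound on the exponential moment gives a *directional* tail bound,

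$$\mathrm E\,\mathbf 1[S\ge t]\preceq\eta I .$$

This says that every fixed unit vector has expected squared length at most $\eta$ in the bad eigenspace. Taking the trace gives $P[\lambda_{\max}(S)\ge t]\le d\eta$. If $\eta$ were always the scalar Chernoff bound, the factor $d$ would be just a union bound over a basis.

Ahlswede and Winter conjectured an inequality that would imply this for independent sums. In the appendix of [AW02] they proposed that $\log\mathrm Ee^{A+B}\preceq\log\mathrm Ee^A+\log\mathrm Ee^B$ for independent $A$ and $B$ drawn from finite families. [Tro12] proved the version in which $\operatorname{tr}\exp$ is applied to both sides.

Later work replaces $d$ by an intrinsic dimension [Min17, MTR26], which still equals $d$ for isotropic sums, or moves it into error terms [Tro26]. The dimension-free bounds of [MR24] concern the smaller event that *all* eigenvalues are large. Closest to our positive results are the dimension-free moment estimates for Gaussian sums in [HT99, Buc01] and the Fock-space methods of [BKN+26, Hei26].

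In this paper, we show that the factor $d$ in the lemma can be improved, for the norm, to $(1+o(1))\,d/(e\ln d)$ and no further. A single direction can thus carry a $1/(e\ln d)$ share of the whole trace bound. The example has one random diagonal summand and one fixed summand of rank one, so it also contradicts the Ahlswede–Winter inequality. We claim no priority for the bare failure of that inequality, but we know of no earlier estimate of its size.

We then show that independence and an upper bound on the summands together remove the loss from the Bennett, Bernstein and Chernoff bounds. Compared with moment estimates, this result needs only a one-sided bound, allows an arbitrary mean, and has the exact scalar constant. Two further examples show that independence cannot be weakened to a martingale condition, nor boundedness to subgaussianity.

Finally, although Cohen's lemma has no dimension-free directional form, his matrices do satisfy a directional bound. The required parameters are $O((d+\log(1/\eta))/\epsilon^2)$ rows and $O(\log(1/\eta)/\epsilon)$ nonzeros per column. This part adapts the method by which [Hei26] proved the conjecture of [NN13], and $\eta=\delta/d$ recovers that theorem. We do not obtain a directional version of the tradeoff in $B$.

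## 2 Background

All square matrices called $A_i,X_i,H,S$ are real, symmetric and $d\times d$. We write $\|\cdot\|$ for the spectral or Euclidean norm and $\preceq$ for the semidefinite order. We use the Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$.

Call a finite sequence $A_1,A_2,\dots$ *admissible* if, for all $i$,

$$\mathrm E[\exp(A_i)\mid A_1,\dots,A_{i-1}]\preceq I .$$

After scaling the summands and shifting them by multiples of $I$, Lemma 4.2 of [Coh16] says that $\operatorname{tr}\mathrm E\exp(\sum_iA_i)\le d$ for every admissible sequence. The best constant in a norm version is therefore

$$K(d)=\sup\Big\|\mathrm E\exp\Big(\sum_iA_i\Big)\Big\|,$$

with the supremum over admissible sequences. Let $K_2(d)\le K(d)$ be the supremum over admissible sequences of two independent terms.

A *sparse embedding matrix* $\Pi$ has $m$ rows and independent columns. Each column has $s\le m$ nonzero entries $\pm1/\sqrt s$, with independent uniform signs. In the *uniform* model, their positions form a uniformly random $s$-subset. In the *block* model, the rows are divided into $s$ nearly equal blocks and one position is drawn uniformly from each.

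For a fixed matrix $U$ with $d$ orthonormal columns and rows $u_i^T$, the embedding error is

$$G=(\Pi U)^T(\Pi U)-I=\frac1s\sum_r\sum_{i\ne j}\xi_{ri}\xi_{rj}\,u_iu_j^T,\qquad \xi_{ri}=\sqrt s\,\Pi_{ri}. \tag{1}$$

## 3 Our Approach

We begin with the idea of the main example. An admissible summand may have an eigenvalue of about $\ln d$, provided its eigenvector is a uniformly random coordinate vector. No fixed direction notices this eigenvalue. However, a second summand can tilt the eigenvector toward a fixed direction without knowing which coordinate was chosen: it only needs to impose a heavy penalty for leaving one fixed hyperplane.

If the tilt produces squared overlap $a$, the eigenvalue drops to about $(1-a)\ln d$. The fixed direction then receives $ad^{1-a}$, which is largest at $a=1/\ln d$. For the matching upper bound, we start the usual Golden–Thompson induction from a matrix that gives the fixed direction a head start.

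For the positive result we cannot use Golden–Thompson, because it needs the trace. We instead regard $S$ as a multiplication operator on vector-valued functions of the randomness. We follow the flow $e^{-tS}$ while measuring functions with a noise operator whose rate changes with $t$, in the spirit of Gross's proof of hypercontractivity [Gro75]. The noise applied to one summand commutes with every other summand. The resulting differential inequality can therefore be checked one summand at a time.

For sparse embeddings, the same operator viewpoint reduces the problem to one quadratic form estimate.

## 4 Proof of main results

This section proves all of our results, apart from lemma 4.5, whose proof is in appendix A. We start with the upper bound.

**Lemma 4.1.** *If $S$ is the sum of an admissible sequence, then for every $\tau>0$,*

$$\|\mathrm Ee^S\|\le\frac{d-1+e^\tau}{e\tau}.$$

*Proof.* Fix a unit vector $v$ and let $S_i=\tau vv^T+A_1+\dots+A_i$. Golden–Thompson and admissibility give

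$$\mathrm E\operatorname{tr}e^{S_i}\le\mathrm E\operatorname{tr}(e^{S_{i-1}}e^{A_i})\le\mathrm E\operatorname{tr}e^{S_{i-1}} .$$

Hence $\mathrm E\operatorname{tr}\exp(S+\tau vv^T)\le d-1+e^\tau$.

Let $y_j$ be an orthonormal eigenbasis of $S$, with eigenvalues $\lambda_j$. Jensen's inequality gives $y^Te^Ay\ge\exp(y^TAy)$ for unit $y$. Using also $e^x\ge ex$,

$$\operatorname{tr}\exp(S+\tau vv^T)\ge\sum_je^{\lambda_j+\tau(v^Ty_j)^2}\ge e\tau\sum_je^{\lambda_j}(v^Ty_j)^2=e\tau\,v^Te^Sv .$$

Take expectations and maximize over $v$. □

The examples use the following limit.

**Lemma 4.2.** *Let $F$ be symmetric, and let $L\succeq0$ have kernel spanned by a unit vector $y$. Then $\exp(F-ML)\to\exp(y^TFy)\,yy^T$ as the scalar $M$ tends to infinity.*

*Proof.* All eigenvalues of $F-ML$ but the largest tend to $-\infty$. The largest, with unit eigenvector $x$, lies between $y^TFy$ and $x^TFx$. The lower estimate gives $Mx^TLx\le2\|F\|$. Thus $xx^T\to yy^T$, and the eigenvalue tends to $y^TFy$. □

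We can now prove our main result.

**Theorem 4.1.** *Let $n=d-1\ge3$. Then $K_2(d)\ge n/(e\ln n)$, and*

$$\max_{k\in\{1,\dots,n\}}\Big(\frac nk\Big)^{k/(k+1)}\le K(d)\le\max_{x>0}\Big(\frac nx\Big)^{x/(x+1)} .$$

*These two bounds on $K(d)$ agree up to a factor $1+O(1/\ln^2d)$. Both $K(d)$ and $K_2(d)$ equal $(1+o(1))\,d/(e\ln d)$.*

*Proof.* The function $f(x)=\frac x{x+1}\ln\frac nx$ has derivative

$$f'(x)=\frac{\ln(n/x)-x-1}{(x+1)^2}.$$

It is maximized at the solution $x_*$ of $xe^{x+1}=n$. We have $x_*=(1+o(1))\ln n$ and $e^{f(x_*)}=e^{x_*}=n/(ex_*)$. Lemma 4.1 with $\tau=x_*+1$ gives exactly $K(d)\le e^{x_*}$. Within distance 1 of $x_*$ we have $f'=O(1/x_*^2)$, which gives the comparison between the two maxima.

For the lower bounds, fix an orthonormal basis $b_0,\dots,b_n$ and write $P_j=b_jb_j^T$. Each summand below has conditional exponential moment at most $(1+e^{-M})I$. Subtracting $\ln(1+e^{-M})I$ from each makes the sequence admissible and does not affect the limit $M\to\infty$.

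*Two independent summands.* Let $a=1/\ln n$ and $z=\sqrt{1-a}\,b_0-\sqrt a\sum_{j\ge1}b_j$. For $J$ uniform in $\{1,\dots,n\}$, set

$$A_1=(\ln n)P_J-M\sum_{j\ne0,J}P_j,\qquad A_2=-Mzz^T .$$

The required moment bounds hold because $\mathrm E[P_0+nP_J]=I$ and $A_2\preceq0$.

The common kernel of the two penalty terms is spanned by $y=\sqrt a\,b_0+\sqrt{1-a}\,b_J$. By lemma 4.2, for every value of $J$,

$$b_0^Te^{A_1+A_2}b_0\longrightarrow an^{1-a}=\frac n{e\ln n}.$$

*Two dependent summands.* Let $T$ be a uniform $k$-subset of $\{1,\dots,n\}$. With independent uniform signs $\sigma_j$, let $y=(b_0+\sum_{j\in T}\sigma_jb_j)/\sqrt{k+1}$. Set

$$A_1=\ln\frac nk\sum_{j\in T}P_j-M\sum_{j\notin T\cup\{0\}}P_j,\qquad A_2=\ln(k+1)\,yy^T-M(I-yy^T).$$

The moment bounds hold because $P[j\in T]=k/n$ and $(k+1)\mathrm E[yy^T\mid T]$ is a projection. By lemma 4.2,

$$b_0^Te^{A_1+A_2}b_0\longrightarrow\frac1{k+1}\exp\Big(\frac k{k+1}\ln\frac nk+\ln(k+1)\Big)=\Big(\frac nk\Big)^{k/(k+1)} .\qquad\square$$

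These examples use large negative eigenvalues and a single value of the exponent. One might hope for a dimension-free bound with two-sided hypotheses and worse constants. The next theorem rules this out.

**Theorem 4.2.**

*(a) Let $1\le\ell\le k$ be integers and $d=2^k+1$. There are matrices $A_1,\dots,A_{k+\ell}$, each a fresh uniform sign times a matrix of norm 1 determined by the earlier signs, whose sum satisfies*

$$\|\mathrm E\,\mathbf 1[S\ge k]\|\ge\frac\ell{5k^2}.$$

*(b) Let $d=2n+1$ and $1\le t\le\sqrt{\ln n}$. There are independent, symmetrically distributed matrices $X_0,\dots,X_n$ of rank two with the following properties. Both $Y=X_0$ and $Y=X_1+\dots+X_n$ satisfy $\mathrm Ee^{\theta Y}\preceq e^{\theta^2/2}I$ for all real $\theta$, but $S=\sum_jX_j$ satisfies*

$$\|\mathrm E\,\mathbf 1[S\ge t]\|\ge\frac1{8(t+2)^4}.$$

*Proof.* Throughout, the $\sigma_i$ are independent uniform signs.

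(a) Use an orthonormal basis consisting of $b_0$ and vectors $b_z$ for $z\in\{\pm1\}^k$. For $i\le k$, let $A_i=\sigma_i\sum_zz_ib_zb_z^T$. With $\zeta=(\sigma_1,\dots,\sigma_k)$, let $A_i=\sigma_i(b_0b_\zeta^T+b_\zeta b_0^T)$ for $i>k$.

The span of $b_0$ and $b_\zeta$ is invariant under $S$. On it, $S$ acts as

$$\begin{pmatrix}0&g\\g&k\end{pmatrix},\qquad g=\sum_{i>k}\sigma_i .$$

The larger eigenvalue is at least $k$. The squared $b_0$-coordinate of its unit eigenvector is

$$\frac12\Big(1-\frac k{\sqrt{k^2+4g^2}}\Big)\ge\frac{g^2}{k^2+4g^2}\ge\frac{g^2}{5k^2}.$$

The claim follows from $\mathrm Eg^2=\ell$.

(b) Use an orthonormal basis $b_0,w_1,v_1,\dots,w_n,v_n$, and let $z_j=(b_0+w_j)/\sqrt2$. For $J$ uniform in $\{1,\dots,n\}$, set

$$X_0=\sigma_0(tv_Jv_J^T+z_Jz_J^T),\qquad X_j=\sigma_j(w_jv_j^T+v_jw_j^T).$$

The sum $X_1+\dots+X_n$ is symmetrically distributed with norm 1, so its exponential moment is at most $(\cosh\theta)I\preceq e^{\theta^2/2}I$. Since the $v_j$ are orthogonal to all the $z_j$,

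$$\|\mathrm Ee^{\theta X_0}\|\le\max\Big(\cosh\theta,\ 1+\frac{\cosh(\theta t)-1}n\Big).$$

The second entry is also at most $e^{\theta^2/2}$. This follows by comparing Taylor coefficients, using $t^{2q}\le q!\,e^{t^2}\le n\,(2q-1)!!$.

When $\sigma_0=1$, the matrix $S$ acts on the invariant span of $b_0,w_J,v_J$ as

$$\begin{pmatrix}1/2&1/2&0\\1/2&1/2&\sigma_J\\0&\sigma_J&t\end{pmatrix}.$$

Its top eigenvalue $\lambda$ lies in $[t,t+2]$. The first two rows show that the eigenvector is proportional to $(1,\ 2\lambda-1,\ 2\sigma_J\lambda(\lambda-1))$. This vector has squared length at most $4\lambda^4$, since $\lambda\ge1$. The event $\sigma_0=1$ has probability $1/2$, which gives the claim. □

In (a) with $\ell=k$, Chebyshev's inequality gives $\mathrm E\,\mathbf 1[S\ge k]\preceq\mathrm ES^2/k^2\preceq(2/k)I$. So for this martingale with bounded increments, Chebyshev's inequality is tight within a factor of 10. With $\ell=1$ and $e^{2\theta}=k+1$, the same example gives

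$$\frac{\|\mathrm Ee^{\theta S}\|}{(\cosh\theta)^{k+1}}\ge\frac{2^{k+1}}{5ek^2\sqrt{k+1}}=\Omega\Big(\frac d{\ln^{5/2}d}\Big).$$

Nearly the whole loss of theorem 4.1 therefore occurs for random signs times predictable matrices of equal norm.

We turn to the positive results. In the next two lemmas, each $X_i$ is defined on a finite probability space $\Omega_i$. It acts by multiplication on $L^2(\Omega_i)\otimes\mathbb R^d$, whose inner product is $\langle f,g\rangle=\mathrm Ef^Tg$. An operator on either factor is extended by the identity on the other.

**Lemma 4.3.** *Let $S=H+\sum_iX_i$, with $H$ fixed and the $X_i$ independent. For $0\le t\le1/2$, let $M_i(t)$ be continuously differentiable self-adjoint operators on $L^2(\Omega_i)$, with $0\preceq M_i(t)\preceq I$ and $M_i(0)f=\mathrm Ef$. Suppose that*

$$X_iM_i+M_iX_i\preceq M_i'+M_i\otimes C_i \tag{2}$$

*for continuous, nonrandom, symmetric matrices $C_i(t)$. Then*

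$$\ln\|\mathrm Ee^S\|\le\int_0^{1/2}\lambda_{\max}\Big(2H+\sum_iC_i(t)\Big)\,dt .$$

*Proof.* Let $c(t)$ be the integrand, $\Gamma$ the integral, and $M=\bigotimes_iM_i$. Tensor (2) with the positive semidefinite operator $\bigotimes_{j\ne i}M_j$ and sum over $i$. Since $H$ commutes with $M$,

$$SM+MS\preceq M'+M\otimes\Big(2H+\sum_iC_i\Big)\preceq M'+cM .$$

Let $v$ be a top unit eigenvector of $\mathrm Ee^S$, with eigenvalue $\lambda$. Put $f_t=e^{(1-t)S}v$ and $\phi(t)=\langle f_t,M(t)f_t\rangle$. Then

$$\phi'=\langle f_t,(M'-SM-MS)f_t\rangle\ge-c\phi,$$

so $\phi(0)\le e^\Gamma\phi(1/2)$. Finally, $\phi(0)=\|\mathrm Ee^Sv\|^2=\lambda^2$, while $\phi(1/2)\le\mathrm E\|e^{S/2}v\|^2=\lambda$. □

**Lemma 4.4.** *Let $\mathrm EX=0$ and $X\preceq\rho I$, where the scalar $\rho$ may be random. Let $D(t)\in[0,1]$ be a possibly random scalar, smooth in $t\in[0,1/2]$, with $D(0)=0$ and $\kappa:=D'-2\rho D>0$. Set*

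$$W(t)=\mathrm E\Big[\frac{(1+D)^2}\kappa X^2\Big].$$

*Then there are operators $M(t)$ meeting the requirements of lemma 4.3 for $X$ in each of these cases:*

- *$D$ is nonrandom and $C=W$;*
- *$\mathrm ED<1$ for all $t$ and $C=W/(1-\mathrm ED)$.*

*Proof.* Given $f$, let $a=\mathrm Ef$ in the first case and $a=\mathrm E[(1-D)f]/(1-\mathrm ED)$ in the second. Write $h=f-a$, so that $\mathrm E[(1-D)h]=0$. Define $Mf=a+Dh$. This operator is self-adjoint, it is the expectation at $t=0$, and

$$\langle f,Mf\rangle=\mathrm E[D\|f\|^2]+(1-\mathrm ED)\|a\|^2=\mathrm E\|f\|^2-\mathrm E[(1-D)\|h\|^2].$$

Thus $0\preceq M\preceq I$. When we differentiate the last expression, the term containing $a'$ vanishes, leaving $\langle f,M'f\rangle=\mathrm E[D'\|h\|^2]$.

Using $\mathrm EX=0$ and then the AM–GM inequality,

$$\begin{aligned}
\langle f,(XM+MX)f\rangle&=2\,\mathrm E[(a+Dh)^TX(a+h)]\\
&=2\,\mathrm E[(1+D)h^TXa]+2\,\mathrm E[Dh^TXh]\\
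&\le\mathrm E[(\kappa+2\rho D)\|h\|^2]+a^TWa\\
&=\langle f,M'f\rangle+a^TWa .
\end{aligned}$$

On the other hand,

$$\langle f,(M\otimes W)f\rangle=\mathrm E[Df^TWf]+(1-\mathrm ED)\,a^TWa .$$

This is always at least $(1-\mathrm ED)\,a^TWa$. For nonrandom $D$ it is at least $a^TWa$, by Jensen's inequality. Both cases of (2) follow. □

Putting these together gives the following.

**Theorem 4.3.** *Let $S=H+\sum_iX_i$, where $H$ is fixed and the $X_i$ are independent, square integrable and of mean zero.*

*(a) Suppose $X_i\preceq RI$ for all $i$, where $R>0$, and let $V=\|\sum_i\mathrm EX_i^2\|$. Then for all $\theta>0$,*

$$\|\mathrm Ee^{\theta S}\|\le\exp\Big(\theta\lambda_{\max}(H)+\frac V{R^2}\big(e^{\theta R}-1-\theta R\big)\Big).$$

*(b) Suppose each $X_i$ is bounded, and let $\rho_i=\max(0,\lambda_{\max}(X_i))$. Then*

$$\|\mathrm Ee^S\|\le\exp\Big(\lambda_{\max}(H)+\frac65\Big\|\sum_i\mathrm E[e^{\rho_i}X_i^2]\Big\|\Big).$$

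*Proof.* First suppose that each $X_i$ takes finitely many values.

(a) By scaling, take $\theta=1$. Let $x=e^{tR}-1$ and $y=e^{(1-t)R}-1$. Apply the first case of lemma 4.4 with $\rho=R$ and $D=x/y$. We compute

$$D'=\frac{R(2xy+x+y)}{y^2},\qquad\kappa=\frac{R(x+y)}{y^2},\qquad\frac{(1+D)^2}\kappa=\frac{x+y}R .$$

The last quantity integrates over $[0,1/2]$ to $(e^R-1-R)/R^2$. Lemma 4.3 gives the claim.

(b) Apply the second case with $D=te^{(2t-1)\rho_i}$. Then $D\le t$ and $\kappa=e^{(2t-1)\rho_i}\ge e^{-\rho_i}$, so

$$C_i(t)\preceq\frac{(1+t)^2}{1-t}\,\mathrm E[e^{\rho_i}X_i^2].$$

The scalar factor integrates to $4\ln2-13/8<6/5$.

In general, replace each $X_i$ by its conditional expectations on finite $\sigma$-algebras increasing to $\sigma(X_i)$. These converge almost surely. They keep the mean and the bound $R$, and they do not increase $\mathrm EX_i^2$. In (b), the right side converges by bounded convergence. Fatou's lemma, applied to $v^Te^{\theta S}v$, finishes the proof. □

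The constant in (a) is optimal already for $d=1$, by the Poisson limit. Since $\mathbf 1[S\ge u]\preceq e^{-\theta u}e^{\theta S}$, the usual scalar optimization gives, for $t>0$,

$$\mathrm E\,\mathbf 1[S\ge\lambda_{\max}(H)+t]\preceq\exp\Big(-\frac{t^2}{2V+2Rt/3}\Big)I. \tag{3}$$

In particular, the factor $d$ in the black-box bound quoted as Theorem 3.1 of [Coh16] really is a union bound.

**Corollary 4.1.** *Let $A_i$ be independent, with $0\preceq A_i\preceq\alpha I$ and $\sum_i\mathrm EA_i=I$. For $0<\epsilon\le1$,*

$$\mathrm E\,\mathbf 1\Big[\Big|\sum_iA_i-I\Big|\ge\epsilon\Big]\preceq2\exp\Big(-\frac{\epsilon^2}{3\alpha}\Big)I .$$

*Proof.* Apply (3) to $X_i=\pm(A_i-\mathrm EA_i)$, with $H=0$, $R=\alpha$ and $V\le\alpha$. □

Part (b) also shows that rank two is the smallest rank at which the phenomenon of theorem 4.2(b) can occur. For $x\ge0$ we have $x^2e^x\le(e^x-1)^2\le2(\cosh2x-1)$. Hence bounded, independent, mean-zero summands of rank at most one satisfy

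$$\Big\|\mathrm E\exp\Big(\sum_iX_i\Big)\Big\|\le\exp\Big(3\Big\|\sum_i\mathrm E[\cosh(2X_i)-I]\Big\|\Big).$$

For rank two, no constants in place of 2 and 3 make this true. In the example of theorem 4.2(b) with $t=\sqrt{\ln n}$, the right side stays bounded while the left side tends to infinity.

It remains to treat sparse embedding matrices, whose rows are dependent. For each column, fix a partition of the rows into $s$ cells of size $\lfloor m/s\rfloor$ or $\lceil m/s\rceil$. A *site* is a column together with one of its cells. Each site independently chooses a uniform row in its cell and a uniform sign for the nonzero entry there.

**Lemma 4.5.** *Fix the partitions. Let $\psi$ be an $\mathbb R^d$-valued sum of functions that each depend on at most $k$ sites, and let $\gamma=2(d+k)/m$. Then*

$$|\mathrm E\,\psi^TG\psi|\le\big(4\sqrt\gamma+10\gamma+5k/s\big)\,\mathrm E\|\psi\|^2 .$$

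**Theorem 4.4.** *Let $0<\epsilon,\eta<1$ and $q=\lceil\ln(1/\eta)\rceil$. In the uniform model or the block model, suppose $m\ge800(d+2q)/\epsilon^2$ and $40q/\epsilon\le s\le m$. Then for every fixed $U$,*

$$\mathrm E\,\mathbf 1[\,|G|\ge\epsilon\,]\preceq\eta I .$$

*Proof.* The block model uses the same partition for every column. The uniform model arises by permuting the partition uniformly at random, independently for each column. The conclusion is preserved by mixtures, so we may fix the partitions.

Let $k=2q$, and compress multiplication by $G$ to the space of functions in lemma 4.5. The compression is self-adjoint. Since $\gamma\le\epsilon^2/400$, its norm is at most $\epsilon/5+\epsilon/40+\epsilon/4<\epsilon/2$.

For a fixed unit vector $v$, equation (1) shows that $v,Gv,\dots,G^qv$ all lie in this space. Therefore $\mathrm E\|G^qv\|^2\le(\epsilon/2)^{2q}$. Now use $\mathbf 1[\,|G|\ge\epsilon\,]\preceq(G/\epsilon)^{2q}$ and $4^{-q}\le\eta$. □

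## A Auxiliary inequalities

Here we prove lemma 4.5. Two ideas come from [Hei26]: grading multiplication operators by the number of sites involved, and obtaining a bound additive in $d$ and $k$ (lemma A.2). That paper first passes to independent entries by a coupling. We work with the sites directly, because $G\mapsto v^TG^{2q}v$ is not convex for $q>1$.

Let $Q_x$ be the operator that averages a scalar function over site $x$, and let $N=\sum_x(I-Q_x)$. Let $\mathcal F_k$ be the span of the functions of at most $k$ sites. This is the sum of the eigenspaces of $N$ with eigenvalue at most $k$. Norms of functions in this appendix are $L^2$ norms, and $p=2s/m$.

If entry $(r,i)$ belongs to site $x$, then $Q_x\xi_{ri}Q_x=0$. Multiplication by $\xi_{ri}$ therefore splits as $\alpha_{ri}+\alpha_{ri}^*+\beta_{ri}$, where

$$\alpha_{ri}=Q_x\xi_{ri},\qquad\beta_{ri}=(I-Q_x)\xi_{ri}(I-Q_x).$$

Operators belonging to different sites commute, and $\alpha_{ri}$ maps $\mathcal F_k$ into itself.

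**Lemma A.1.** *For $f\in\mathcal F_k$,*

$$\sum_{r,i}\|\alpha_{ri}f\|^2\le pk\|f\|^2,\qquad\sum_{r,i}\|\beta_{ri}f\|^2\le k\|f\|^2 .$$

*If $(r,i)$ and $(r',i)$ belong to the same site $x$, then $\alpha_{ri}\alpha_{r'i}^*$ equals $(\mathrm E\xi_{ri}^2)Q_x$ when $r=r'$ and is zero otherwise.*

*Proof.* The entries of one site are orthogonal, have mean zero, and have second moment at most $1/\lfloor m/s\rfloor\le p$. This gives the last claim. It also gives $\sum\alpha_{ri}^*\alpha_{ri}\preceq p(I-Q_x)$, summing over the site.

The squares of these entries add up to 1, and $\beta_{ri}^2\preceq(I-Q_x)\xi_{ri}^2(I-Q_x)$. So $\sum\beta_{ri}^2\preceq I-Q_x$ over the site. Now sum over all sites. □

Let $\psi$ be as in lemma 4.5, with $\|\psi\|=1$. Put $\psi_i=u_i^T\psi\in\mathcal F_k$, so that $\sum_i\|\psi_i\|^2=1$. For families $a,b\in\{\alpha,\alpha^*,\beta\}$, define

$$T(a,b)=\sum_r\sum_{i\ne j}\langle a_{ri}\psi_i,b_{rj}\psi_j\rangle,\qquad \nu(a)=\max\Big(\sum_r\Big\|\sum_ia_{ri}\psi_i\Big\|^2,\ \sum_{r,i}\|a_{ri}\psi_i\|^2\Big).$$

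The quantity $T$ is symmetric in $a$ and $b$. Adding and subtracting the terms with $i=j$, and applying Cauchy–Schwarz, gives

$$|T(a,b)|\le2\sqrt{\nu(a)\nu(b)}. \tag{4}$$

**Lemma A.2.** *We have $\nu(\beta)\le k$ and $\nu(\alpha)\le p(d+k)$.*

*Proof.* Lemma A.1 bounds the second entry of each maximum.

For fixed $r$, the $\beta_{ri}$ are commuting self-adjoint operators. Diagonalize them simultaneously and use $\|\sum_ic_iu_i\|^2\le\sum_ic_i^2$. This gives $\|\sum_i\beta_{ri}\psi_i\|^2\le\sum_i\|\beta_{ri}\psi\|^2$. The sum over $r$ is at most $k$.

For $\alpha$, by duality it suffices to show that $\|\sum_{r,i}u_i\,\alpha_{ri}^*\phi_r\|^2\le p(d+k)$ whenever $\phi_r\in\mathcal F_k$ and $\sum_r\|\phi_r\|^2=1$. With $P=UU^T$, this squared norm is

$$\sum_{r,r',i,j}P_{ij}\,\langle\alpha_{ri}^*\phi_r,\alpha_{r'j}^*\phi_{r'}\rangle .$$

By lemma A.1, the pairs in a common site contribute at most $p\operatorname{tr}P=pd$.

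For every other pair, the inner product equals $\langle\alpha_{r'j}\phi_r,\alpha_{ri}\phi_{r'}\rangle$. For fixed $r,r'$, the coefficient matrix of these pairs is $P$ with some diagonal entries set to zero. It is a difference of two matrices between $0$ and $I$, so its norm is at most 1. Writing $g_{rr'}=(\sum_j\|\alpha_{r'j}\phi_r\|^2)^{1/2}$, these pairs contribute at most

$$\sum_{r,r'}g_{rr'}g_{r'r}\le\sum_{r,r'}g_{rr'}^2\le pk .\qquad\square$$

**Lemma A.3.** *We have $|T(\alpha^*,\alpha^*)|\le pk$, $|T(\alpha^*,\beta)|\le\sqrt p\,k$, and $\nu(\alpha^*)\le s+pk$.*

*Proof.* For $i\ne j$, commutation gives

$$\langle\alpha_{ri}^*\psi_i,b_{rj}\psi_j\rangle=\langle b_{rj}^*\psi_i,\alpha_{ri}\psi_j\rangle .$$

Cauchy–Schwarz over all triples $(r,i,j)$, followed by lemma A.1, proves the first two bounds.

Since $\sum_r\mathrm E\xi_{ri}^2=s$, we have $\sum_{r,i}\|\alpha_{ri}^*\psi_i\|^2\le s$. The other entry of the maximum defining $\nu(\alpha^*)$ differs from this one by $T(\alpha^*,\alpha^*)$. □

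*Proof of lemma 4.5.* By (1),

$$s\,\mathrm E\,\psi^TG\psi=T(\alpha^*,\alpha^*)+2T(\alpha^*,\beta)+2T(\alpha^*,\alpha)+\sum_{a,b\in\{\alpha,\beta\}}T(a,b).$$

Let $w=p(d+k)=s\gamma$. By (4) and lemmas A.2 and A.3, the absolute value is at most

$$w+2\sqrt{wk}+4\sqrt{(s+w)w}+2(\sqrt w+\sqrt k)^2\le4\sqrt{sw}+10w+5k .$$

Dividing by $s$ completes the proof. □
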